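# Learning under Concept Drift Can Require Quadratic Memory or Exponential Time

Claude

*Autonomous unpublished manuscript*

### The critical drift of noisy soft committee machines

**Abstract.** We study regression from a stream of $N$-dimensional Gaussian inputs, labelled with Gaussian noise by a soft committee machine whose weights drift randomly. The number $K\ge2$ of hidden units, the noise level $\sigma>0$ and the drift strength $\delta$ are fixed as $N\to\infty$. We determine the critical drift $\delta_c$ for the specialization of hidden units, taken over all learners with subquadratic memory and unrestricted computation.

For $\delta>\delta_c$ there is $c>0$ such that every learner with $cN^2$ bits and no prior knowledge remains unspecialized for $e^{cN}$ examples, with high probability. For $\delta<\delta_c$, an on-line rule with weight decay specializes after $O(N)$ examples from an arbitrarily small fixed initial overlap. The critical drift is of order $1/K$ for ReLU activations and $O(1/K^2)$ for the error function.

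For wide error-function networks and drifts between $\delta_c$ and a constant times $1/K$, the obstacle is memory, and it affects only the acquisition of the concept. With $O(N^2)$ bits the teacher can be learned from $O(N)$ examples. With $O(N\log N)$ bits and a good initial estimate it can be tracked for an exponentially long time.

**Keywords** Concept drift · on-line learning · soft committee machine · memory-sample trade-offs · hysteresis

## 1 Introduction

In many applications, the rule that labels a data stream changes while it is being learned. Under such *real drift*, old examples lose their value. A learner that makes slow progress cannot simply compensate by waiting longer.

Statistical physics has studied this problem in student-teacher scenarios, beginning with drifting perceptrons [2–4]. Straat et al. [1] considered soft committee machines (SCM) with two hidden units. Their learning curves display a plateau, on which the student has not yet distinguished the teacher's units [5]. They found a critical drift above which gradient descent stays on the plateau, and they observed that weight decay affects sigmoidal and rectified linear units differently. Their outlook proposes to study wider networks, oversized students and other mechanisms of forgetting.

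These proposals share one question: can a better learner leave the plateau? We answer it for all learners that store at most $cN^2$ bits, with $c$ a small constant. The setting has isotropic Gaussian inputs, Gaussian label noise, diffusive teacher drift and a fixed number of teacher units.

1. **Trapping (Theorem 1).** For any Lipschitz teacher, a strict supersolution of one matrix differential equation bounds the performance of every such learner for $e^{cN}$ examples. This holds even if the equation has a better stable state.
2. **The critical drift (Theorem 2).** For the SCM, a formula in terms of low-dimensional Gaussian averages gives the drift $\delta_c$ above which the time to specialize is exponential in $N$.
3. **Separation and hysteresis (Theorem 3).** For wide networks with odd activation, there is a range of drifts above $\delta_c$ in which quadratic memory reduces the learning time to $O(N)$. In the same range, almost linear memory suffices to keep a concept that is already known.

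Raz [8] proved that learning parities requires quadratic memory or exponentially many examples, and [9] extended this to many discrete problems. For noiseless Gaussian regression, limited memory costs a factor that depends on the accuracy [10, 11]. Nearly quadratic memory bounds at linear sample size appear in [12]. Memory bounds for worst-case task sequences are given in [13], and evidence of computational hardness for drifting halfspaces in [14]. Without drift, one-pass gradient descent learns single-index teachers from polynomially many examples under mild conditions [15]. To our knowledge, an exponential separation for a Gaussian student-teacher network has not been shown before, nor has its threshold been located.

The on-line rule that attains our threshold is the optimized rule of [3, 4, 6, 7], written in matrix form. The function $F$ below occurs in the static theory of committee machines [16], and quantities like our $\lambda$ govern static weak recovery [17]. Specialization times that grow as powers of the width are derived in [18]. Our lower bound combines Gaussian conditioning [19] and hypercontractivity [20] with ideas related to pinning [21], to bands in spin glass theory [22], and to the high moments used in [8, 10].

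Section 2 introduces the model and the analysis of one block of examples. Section 3 states, proves and discusses the three theorems. Section 4 gives a summary and open questions.

## 2 Model and Methods

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. For a subspace $V$, $P_V$ is the orthogonal projection, $P_V^\perp=I-P_V$, and $V^K$ is the space of matrices with $K$ columns in $V$. The standard concentration inequalities that we use can be found in [23].

### 2.1 Student-teacher scenario with real drift

Fix $K\ge1$, $\delta>0$, $\sigma>0$ and an $L$-Lipschitz function $\varphi:\mathbb R^K\to\mathbb R$. The teacher $B^\mu\in\mathbb R^{N\times K}$ and the examples $(\xi^\mu,y^\mu)$ obey

$$
B^\mu=e^{-\delta/N}B^{\mu-1}+\sqrt{1-e^{-2\delta/N}}\,G^\mu,\qquad y^\mu=\varphi\big(B^{\mu\top}\xi^\mu/\sqrt N\big)+\sigma\zeta^\mu. \tag{1}
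$$

All entries of $G^\mu,\xi^\mu,\zeta^\mu$ are independent standard Gaussians. This is the Gaussian version of the drift in [1]: the columns of $B^\mu/\sqrt N$ are asymptotically orthonormal and decorrelate at rate $\delta$ in the time $\alpha=\mu/N$.

Let $\mathcal Q=\{Q:0\preceq Q\prec I_K\}$. For $w\in\mathbb R^{N\times K}$ with $Q_w:=w^\top w/N\in\mathcal Q$, let $\gamma_w$ be the law of

$$
w+U(I-Q_w)^{1/2},\qquad U\text{ a standard Gaussian matrix}.
$$

We take $B^0\sim\gamma_{w^0}$, where $w^0$ is known to the learner and $Q_{w^0}=Q_0$. The case $Q_0=0$ means no prior knowledge.

By an **SCM** we mean the case $K\ge2$ and

$$
\varphi(z)=K^{-1/2}\sum_{k=1}^K g(z_k),\qquad g=\sum_{j\ge0}\hat g_j\,\mathrm{He}_j/\sqrt{j!},
$$

where $\mathrm{He}_j$ are the Hermite polynomials and $g$ is $L$-Lipschitz and not affine, with $\hat g_1\ne0$. Both activations of [1] qualify. The function $\mathrm{erf}(x/\sqrt2)$ is odd, while ReLU has $\hat g_2\ne0$. The best affine predictor has error $\epsilon_{\rm lin}=\frac12\sum_{j\ge2}\hat g_j^2>0$.

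### 2.2 Learners with bounded memory

A learner keeps a bit string $M^\mu$. It is an arbitrary measurable function of $\mu$, $M^{\mu-1}$, $(\xi^\mu,y^\mu)$ and an independent random seed. From $\mu$, $M^\mu$ and the seed, the learner outputs a predictor $\hat y^\mu:\mathbb R^N\to\mathbb R$ and a subspace $H^\mu\subseteq\mathbb R^N$, such as the span of its student vectors. Its generalization error and overlap are

$$
\epsilon_g^\mu=\tfrac12\,\mathbb E_\xi\Big(\hat y^\mu(\xi)-\varphi\big(B^{\mu\top}\xi/\sqrt N\big)\Big)^2,\qquad O^\mu=B^{\mu\top}P_{H^\mu}B^\mu/N .
$$

We call the learner **$c$-bounded** if $M^\mu$ has at most $cN^2$ bits and $\dim H^\mu\le cN$. It may know all model parameters, and its computation is unrestricted.

For the SCM, put $e_+=K^{-1/2}(1,\dots,1)^\top$, $P_+=e_+e_+^\top$ and $P_\perp=I-P_+$. The **specialization** is

$$
S^\mu=\operatorname{tr}(P_\perp O^\mu).
$$

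If it is small, every unit vector in $H^\mu$ has nearly equal overlaps with all teacher units, as on the plateau of [1].

### 2.3 The order parameter equation

For $Q\in\mathcal Q$ put $\Sigma=I-Q$. The *reference model* consists of independent $v\sim\mathcal N(0,Q)$, $u\sim\mathcal N(0,I_K)$ and $\zeta\sim\mathcal N(0,1)$, together with

$$
z=v+\Sigma^{1/2}u,\qquad y=\varphi(z)+\sigma\zeta .
$$

Let $p(y|z)$ and $p_Q(y|v)$ be the conditional densities of $y$. Define

$$
\rho_Q(y,v)=\nabla_v\log p_Q(y|v)=\Sigma^{-1/2}\,\mathbb E[u\mid y,v]=\mathbb E\big[\zeta\nabla\varphi(z)/\sigma\mid y,v\big], \tag{2}
$$

$$
F(Q)=\mathbb E\,\rho_Q\rho_Q^\top,\qquad \mathcal F(Q)=\Sigma F(Q)\Sigma-2\delta Q,\qquad \epsilon_*(Q)=\tfrac12\mathbb E\operatorname{Var}(\varphi(z)\mid v).
$$

**Lemma 1.** *The function $\rho_Q(y,v)$ is smooth. Locally uniformly in $Q$, it grows at most linearly in $(y,v)$, and its derivatives grow at most polynomially. The map $F$ is locally Lipschitz and nondecreasing, with $\operatorname{tr}F\le L^2/\sigma^2$. The map $\epsilon_*$ is continuous and nonincreasing.*

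*Proof.* Jensen's inequality gives

$$
p_Q(y|v)\ge e^{-C(1+y^2+|v|^2)}. \tag{3}
$$

The posterior of $u$ therefore has density at most $e^{C(1+y^2+|v|^2)}$ relative to $\mathcal N(0,I)$, so its $k$th moment is at most $C_k(1+|y|+|v|)^k$. Differentiating the two Gaussian kernels in the integral over $z$ that defines $p_Q$ gives the first assertions.

The derivative of a Gaussian average with respect to the covariance is half the average of the Hessian. The covariance of $z$ is always $I$, so only $\partial_v^2$ and $\partial_v\partial_z$ occur. These involve at most one derivative of $\varphi$. Mollifying $\varphi$ shows that $F$ is locally Lipschitz. Continuity of $\epsilon_*$ follows by dominated convergence.

For $Q\preceq Q'$, realize $v,v',z$ as successive sums of independent Gaussians. By the last form of (2), $\rho_Q$ is a conditional expectation of $\rho_{Q'}$. Conditional Jensen gives the trace bound and the monotonicity of $F$, and likewise that of $\epsilon_*$. ∎

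Since $F$ is bounded and positive semidefinite, the solution of

$$
dQ/d\alpha=\mathcal F(Q),\qquad Q(0)=Q_0, \tag{4}
$$

stays in a compact subset of $\mathcal Q$. With $Q=Q(\mu/N)$ and $v^\mu=w^{\mu-1\,\top}\xi^\mu/\sqrt N$, consider the Hebbian rule with weight decay

$$
w^\mu=(1-\delta/N)\,w^{\mu-1}+N^{-1/2}\,\xi^\mu\,\rho_Q(y^\mu,v^\mu)^\top(I-Q). \tag{5}
$$

**Lemma 2.** *Suppose that initially $w^\top w/N\to Q_0$, $w^\top B/N\to Q_0$ and $B^\top B/N\to I$. Then, for fixed $\alpha$, both $w^\top w/N$ and $w^\top B/N$ at time $\lfloor\alpha N\rfloor$ converge to $Q(\alpha)$ in probability. The rule can be run with $O(N\log N)$ bits.*

*Proof.* This is the usual self-averaging argument [24]. Write $\chi=\Sigma\rho_Q$ and $R=w^\top B/N$, and stop the process if $|w|^2>2KN$. Up to $o(1)$, the conditional mean increments of $Q_w$ and $R$, multiplied by $N$, are

$$
\mathbb E[v\chi^\top+\chi v^\top+\chi\chi^\top]-2\delta Q_w\qquad\text{and}\qquad \mathbb E[\chi z^\top]-2\delta R .
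$$

The increments have variance $O(N^{-2})$. The matrix $B^\top B/N$ remains $I+o(1)$, so normalizing $z$ changes these averages by $o(1)$. They are then Lipschitz in $(Q_w,R)$, as in Lemma 1.

At $Q_w=R=Q$ we have $\chi=\mathbb E[z-v\mid y,v]$, and both expressions equal $\mathcal F(Q)$. The inequalities of Doob and Gronwall give the convergence. Rounding $w$ to multiples of $N^{-3}$ does not affect these estimates. ∎

### 2.4 Mathematical analysis of one block of examples

We will follow, backwards in time, the set of teachers on which a given memory state may lead to success. The following steps control this set across one block.

Fix a compact $\mathcal K\subset\mathcal Q$. Blocks have length $n=hN$, with $h$ rounded down to a multiple of $1/N$. Put

$$
a=e^{-\delta h},\qquad \eta=h^{6/5},\qquad \tau=e^{-h^{3/2}N}.
$$

The estimates hold for $h$ small enough and then $N$ large enough. Constants $C$ depend only on the model and $\mathcal K$. The terms $o(h)$ and $o(n)=N\,o(h)$ refer to $h\to0$ after $N\to\infty$. They are uniform in the learner, in the sets involved, and in $Q_w\in\mathcal K$.

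Define the shell and the bands

$$
\mathbb S=\{B:\|B^\top B/N-I\|\le\eta\},\qquad \mathbb B_s(w)=\{B\in\mathbb S:\|w^\top(B-w)/N\|\le s\}.
$$

Let $\Theta$ map symmetric $K\times K$ matrices to $[0,1/40]$. A set $A\subseteq\mathbb S$ is **$\Theta$-small** if

$$
\gamma_w\big(A\cap\mathbb B_\eta(w)\big)\le e^{-N\Theta(Q_w)}\quad\text{whenever }Q_w\in\mathcal Q .
$$

**(a) *A block looks fresh outside a small subspace***

**Lemma 3.** *Let $X\in\mathbb R^{n\times N}$ have independent $\mathcal N(0,1/N)$ entries, and let $V_0\subseteq\mathbb R^N$ be a fixed subspace. Let the random variable $\omega$ determine $XP_{V_0}$ and be independent of $XP_{V_0}^\perp$. Let a subspace $Y_0\supseteq XV_0$ and a bounded function $\Phi:\mathbb R^{n\times K}\to(0,\infty)$ depend only on $\omega$. Let $(\nu_W)$ be a fixed measurable family of measures on $\mathbb R^{N\times K}$ of mass at most one, indexed by subspaces of $\mathbb R^N$.*

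*For $V\supseteq V_0$ put $Y=Y_0+XV$, $W=V+X^\top Y$ and*

$$
\bar\Phi_V(U)=\mathbb E_{X'}\,\Phi\big(P_YXU+P_Y^\perp X'P_V^\perp U\big),
$$

*where $X'$ is an independent copy of $X$. For $k\in\mathbb N$ and $t>0$, with probability at least $1-e^{-kt}$ there is a $V\supseteq V_0$ with $\dim V\le\dim V_0+kK$ and*

$$
\int\frac{\Phi(XU)}{\bar\Phi_V(U)}\,\nu_W(dU)\le e^t. \tag{6}
$$

*Proof.* By adding mass at zero, we may assume that each $\nu_W$ is a probability measure. Successively draw $U_j\sim\nu_{W_{j-1}}$, and let $V_j$ be spanned by $V_{j-1}$ and the columns of $U_j$. Here $Y_j,W_j$ are the spaces associated with $V_j$. Let $\mathcal H_j$ be generated by $\omega$, $U_1,\dots,U_j$, $XP_{V_j}$ and $P_{Y_j}X$. Since $XV_j\subseteq Y_j$,

$$
X=P_{Y_j}X+P_{Y_j}^\perp XP_{V_j}^\perp .
$$

Given $\mathcal H_j$, the second term has the law of $P_{Y_j}^\perp X'P_{V_j}^\perp$. For $j=0$ this follows from the assumptions. For the induction step, $W_{j-1}$ is $\mathcal H_{j-1}$-measurable, so drawing $U_j$ reveals nothing more about $X$. Next we reveal $XP_{V_j}$, and then $P_{Y_j}X$. Each step reveals an already determined orthogonal projection of the remaining isotropic Gaussian, and leaves its complement independent.

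Hence $r_j=\Phi(XU_j)/\bar\Phi_{V_{j-1}}(U_j)$ is $\mathcal H_j$-measurable and has mean one given $\mathcal H_{j-1}$. Thus $\mathbb E\prod_{j\le k}r_j=1$. If (6) fails for every admissible $V$, then integrating out $U_k,\dots,U_1$ gives $\mathbb E[\prod_{j\le k}r_j\mid X,\omega]\ge e^{kt}$. Markov's inequality completes the proof. ∎

**(b) *Drift improves the exponent***

For $A\subseteq\mathbb S$ and $B'=aB+\sqrt{1-a^2}\,G$, with $G$ standard Gaussian, define

$$
A^-=\{B\in\mathbb S:\mathbb P(B'\in A\mid B)>2\tau\},\qquad \Theta^-(Q)=(1+\delta h)\,\Theta(a^2Q).
$$

**Lemma 4.** *If $A$ is $\Theta$-small, then for all $Q_w\in\mathcal Q$,*

$$
\gamma_w\big(A^-\cap\mathbb B_{\eta/2}(w)\big)\le\tau^{-3}e^{-N\Theta^-(Q_w)}. \tag{7}
$$

*Proof.* The matrix $aw^\top(B'-aw)/N$ equals $a^2w^\top(B-w)/N$ plus a Gaussian matrix whose entries have variance at most $2\delta h/N$. Since $\eta^2/h\gg h^{3/2}$, this Gaussian matrix exceeds $\eta/2$ in norm with probability at most $\tau$. Every $B$ in the set in (7) therefore satisfies

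$$
\mathbb P\big(B'\in A\cap\mathbb B_\eta(aw)\mid B\big)>\tau .
$$

If $B\sim\gamma_w$, then $B'\sim\gamma_{aw}$, and the canonical correlations of this Gaussian pair are at most $a$. For such a pair, Nelson's inequality [20] states that $\|\mathbb E[\psi(B')|B]\|_p\le\|\psi(B')\|_2$ whenever $1\le p\le1+a^{-2}$. Take $p=2+2\delta h\le3$, let $\psi$ be the indicator of $A\cap\mathbb B_\eta(aw)$, and apply Markov's inequality. ∎

**(c) *The effect of the data***

In a *frozen* block, all $n$ examples are labelled by the same teacher $B$. Let $M$ be a function of these examples with at most $2^{h^5N^2}$ values. For each value $m$, let $A_m$ be a $\Theta$-small set. Define

$$
A^*=\{B\in\mathbb S:\mathbb P_{\rm frozen}(B\in A_M^-\mid B)>2\tau\}. \tag{8}
$$

**Lemma 5.** *For every $\beta>0$ there is $b=b(\beta,K)\in(0,1/4)$ with the following property. If $\Theta$ is $b$-Lipschitz in operator norm, then for $Q=Q_w\in\mathcal K$,*

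$$
\frac1N\log\gamma_w\big(A^*\cap\mathbb B_\eta(w)\big)\le-\Theta^-\big(Q+h\Sigma F(Q)\Sigma\big)+72b\beta h+o(h). \tag{9}
$$

*Proof.* Let $[\cdot]_J$ denote coordinatewise clipping to $[-J,J]$. Choose $J\ge1$ such that $\mathbb E|u-[u]_J|^2\le\beta/2$ for $u\sim\mathcal N(0,I_K)$, and set $b=1/(16KJ^2)$.

*Step 1: typical blocks.* Let $X$ have rows $\xi^{\mu\top}/\sqrt N$. Write $B=w+U\Sigma^{1/2}$, and from now on put $v=Xw$ and $u=XU$. Using the conditional expectations of the reference model, define $n\times K$ matrices with rows

$$
\hat u_\mu=\mathbb E[u\mid y_\mu,v_\mu],\qquad \psi(u)_\mu=[u_\mu]_J-\mathbb E\big[[u]_J\mid y_\mu,v_\mu\big].
$$

Put $\tilde F=\Sigma^{1/2}F(Q)\Sigma^{1/2}$. Call the block *typical* for $B$ if:

- (T1) $\|X\|\le1+2\sqrt h$;
- (T2) $|u|^2+|v|^2+|y|^2\le Cn$;
- (T3) both $\hat u^\top\hat u$ and $\hat u^\top u$ equal $n\tilde F+o(n)$;
- (T4) $|u-\hat u-\psi(u)|^2\le\beta n$.

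For $B\in\mathbb B_\eta(w)$ we have $U^\top U/N=I+O(\eta)$ and $w^\top U/N=O(\eta)$. The rows $(v_\mu,u_\mu)$ are thus independent Gaussians whose covariance is within $O(\eta)$ of that in the reference model. The summands in (T2)–(T4) are sub-exponential by Lemma 1, and their means tend uniformly to the reference values. In (T4) that value is at most $\beta/2$.

By Bernstein's inequality, the empirical averages deviate from their means by $h^{1/5}$ with probability at most $e^{-h^{7/5}N/C}$. This fixes the tolerance in (T3). Condition (T1) fails with probability at most $e^{-hN/2}$. The block is therefore typical with probability at least $1-\tau$, for every $B\in\mathbb B_\eta(w)$.

Let $\mathbb P_0$ be the law under which $X$ is Gaussian and the $y_\mu$ are drawn independently from $p_Q(\cdot|v_\mu)$. Relative to $\mathbb P_0$, the frozen law has density $\Lambda(XU)$, where

$$
\Lambda(u)=\prod_{\mu\le n}\frac{p(y_\mu\mid v_\mu+\Sigma^{1/2}u_\mu)}{p_Q(y_\mu\mid v_\mu)} .
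$$

By (3), $\Lambda\le e^{Cn}$ on (T2). Given the block, let $\mathcal T$ be the set of $B\in A_M^-\cap\mathbb B_\eta(w)$ for which it is typical. Definition (8) and Fubini's theorem give

$$
\gamma_w\big(A^*\cap\mathbb B_\eta(w)\big)\le\tau^{-1}\,\mathbb E_0\int_{\mathcal T}\Lambda(XU)\,\gamma_w(dB). \tag{10}
$$

*Step 2: choosing the subspace.* Let $\pi_W$ be uniform on the ball of radius $\sqrt{KN}$ in $W^K$. Define

$$
\nu_{m,W}(dB)=\tau^3\int_{Q_x\prec I}e^{N\Theta^-(Q_x)}\,\mathbf 1\{B\in A_m^-\cap\mathbb B_{\eta/2}(x)\}\,\gamma_x(dB)\,\pi_W(dx).
$$

By (7), this measure has mass at most one. We regard it also as a measure in $U$.

For each $m$, apply Lemma 3 under $\mathbb P_0$ with $\omega=(v,y)$. Take $V_0$ spanned by the columns of $w$, take $Y_0$ spanned by those of $v$ and $\hat u$, and set

$$
\Phi=\Lambda\,\mathbf 1_{\rm(T2),(T4)}+e^{-N},\qquad k=\lceil h^3N\rceil,\qquad t=h^2N .
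$$

The probability that the conclusion fails for some $m$ is at most $(2/e)^{h^5N^2}$. This event contributes negligibly to (10). It is the only place where the memory bound is used.

Fix a block outside this event, and let $V,Y,W$ be the spaces obtained for $m=M$. Their dimensions are at most $Ch^3N$. Put

$$
\Delta=U^\top P_WU/N,\qquad D=P_YXU,\qquad D_1=D-\hat u .
$$

Under $\gamma_w$, the variable $N\operatorname{tr}\Delta$ is chi-squared with $K\dim W$ degrees of freedom. The part of $\mathcal T$ with $\operatorname{tr}\Delta>1/4$ therefore contributes at most

$$
e^{Cn}\,2^{K\dim W/2}e^{-N/16}\le e^{-N/20}
$$

to the integral in (10). This is within the claimed bound, since $\Theta^-\le1/20$. We now consider $B\in\mathcal T$ with $\operatorname{tr}\Delta\le1/4$.

*Step 3: a lower bound on $\nu_{M,W}$.* Let $x\in W^K$ be within distance $h^2\sqrt N$ of $P_WB=w+P_WU\Sigma^{1/2}$. Then $B\in\mathbb B_{\eta/2}(x)$ and

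$$
I-Q_x=\Sigma^{1/2}(I-\Delta)\Sigma^{1/2}+O(\eta)\succ0 .
$$

These $x$ have $\pi_W$-measure $(h^2/\sqrt K)^{K\dim W}=e^{-o(n)}$. The Lebesgue density of $\gamma_x$ at $B$ is $\det(2\pi e(I-Q_x))^{-N/2}e^{O(\eta N)}$, and likewise for $\gamma_w$. Since $-\log\det(I-\Delta)\ge\operatorname{tr}\Delta$, we obtain

$$
\frac1N\log\frac{d\nu_{M,W}}{d\gamma_w}(B)\ge\Theta^-\big(Q+\Sigma^{1/2}\Delta\Sigma^{1/2}\big)+\tfrac12\operatorname{tr}\Delta-o(h). \tag{11}
$$

*Step 4: an upper bound on $\bar\Phi_V$.* We have $\bar\Phi_V(U)=\mathbb E\,\Phi(D+Z\Gamma^{1/2})$, where $Z$ is standard Gaussian on $(Y^\perp)^K$ and

$$
\Gamma=U^\top P_V^\perp U/N,\qquad I-\Delta-C\eta I\preceq\Gamma\preceq(1+C\eta)I .
$$

Comparing Gaussian densities on (T2), we may replace $\Gamma$ by $I$ at the cost of a factor $\exp(n\operatorname{tr}\Delta+o(n))$.

Next replace $D$ by any point of the ball of radius $\sqrt{hn}$ around it in $Y^K$. On (T2), this changes $\log\Lambda$ by at most $C\sqrt h\,n$. It changes $|u-\hat u-\psi(u)|$ by at most $\sqrt{hn}\le\sqrt{\beta n}$. The ball has standard Gaussian measure at least $\frac12e^{-|D|^2/2}$, because the centered ball is symmetric and $K\dim Y\ll hn$. Averaging over the ball gives

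$$
\bar\Phi_V(U)\le e^{-N}+\exp\big(\tfrac12|D|^2+n\operatorname{tr}\Delta+o(n)\big)\,\Pi(\mathcal E).
$$

Here $\Pi$ is the measure with density $\Lambda$ relative to the standard Gaussian on $\mathbb R^{n\times K}$, and

$$
\mathcal E=\big\{u':|P_Yu'-D|\le\sqrt{\beta n},\ \ |u'-\hat u-\psi(u')|\le2\sqrt{\beta n}\big\}.
$$

The measure $\Pi$ is the product of the reference posteriors. Under it, the rows of $\psi(u')$ are independent and centered.

Since $D_1,\hat u\in Y^K$, on $\mathcal E$ we have

$$
\langle D_1,\psi(u')\rangle\ge|D_1|^2-3|D_1|\sqrt{\beta n}.
$$

If $|D_1|^2\ge36\beta n$, the right side is at least $|D_1|^2/2$. Hoeffding's inequality then gives $\Pi(\mathcal E)\le\exp(-|D_1|^2/(8KJ^2))=e^{-2b|D_1|^2}$. Otherwise we use $\Pi(\mathcal E)\le1$. In both cases,

$$
\log\bar\Phi_V(U)\le\tfrac12|D|^2-2b|D_1|^2+72b\beta n+n\operatorname{tr}\Delta+o(n). \tag{12}
$$

The term $e^{-N}$ has been absorbed, using $|D_1|^2\le Cn$.

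*Step 5: comparing the bounds.* We have $\hat u^\top D=\hat u^\top u$, so (T3) gives

$$
D^\top D=n\tilde F+D_1^\top D_1+o(n).
$$

Since $X^\top Y\subseteq W$, we also have $D=P_YXP_WU$, and hence $D^\top D\preceq\|X\|^2N\Delta$. By (T1) and $|D|^2\le Cn$,

$$
\Omega:=\Delta-h\tilde F\succeq D_1^\top D_1/N-o(h)I .
$$

Thus both $|D_1|^2/N$ and $\|\Omega\|$ are at most $\operatorname{tr}\Omega+o(h)$. The function $\Theta^-$ is $b$-Lipschitz, so subtracting (11) from $N^{-1}$ times (12) yields

$$
\frac1N\log\frac{\bar\Phi_V(U)}{(d\nu_{M,W}/d\gamma_w)(B)}\le-\Theta^-(Q+h\Sigma F\Sigma)-(b-h)\operatorname{tr}\Omega+72b\beta h+o(h).
$$

For $h<b$, the term containing $\Omega$ is at most $o(h)$. Since $\Lambda\le\Phi$ on $\mathcal T$, inequality (6) now bounds the remaining part of (10). The factors $e^t$ and $\tau^{-1}$ are $e^{o(n)}$, which proves (9). ∎

The term $-(b-h)\operatorname{tr}\Omega$ is the point of this estimate. Any progress beyond that of rule (5) is paid for in probability.

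**(d) *Removing the freezing***

**Lemma 6.** *If a block of the true process (1) starts from $B\in\mathbb S\setminus A^*$, then its final teacher lies in $A_M$ with probability at most $e^{-h^2N}$.*

*Proof.* First let the teacher move, but generate all labels from $B$. The final teacher is then independent of $M$, and the event has probability at most $4\tau$ by the definitions of $A_m^-$ and $A^*$.

Let $B^1,\dots,B^n$ be the teachers in the block. Except with probability $ne^{-N}$, all satisfy $|B^j-B|^2\le ChN$. Given such a path,

$$
\sum_{j\le n}|(B^j-B)^\top\xi^j|^2/N\le Chn
$$

except with probability $e^{-n}$. For these paths and inputs, the true and frozen label vectors are Gaussian, with means at squared distance at most $Ch^2N$. Their likelihood ratio has second moment at most $e^{Ch^2N}$. By Cauchy–Schwarz, the true probability is at most

$$
e^{Ch^2N}\sqrt{4\tau}+ne^{-N}+e^{-n}\le e^{-h^2N}.\qquad∎
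$$

## 3 Results and Discussion

### 3.1 Trapping for exponentially long times

A **barrier** is a $C^1$ curve $\bar Q(\alpha)$, $\alpha\ge0$, with bounded derivative and values in a compact subset of $\mathcal Q$, such that for some $\kappa>0$

$$
\bar Q(0)\succeq Q_0+\kappa I,\qquad d\bar Q/d\alpha\succeq\mathcal F(\bar Q)+\kappa I .
$$

**Theorem 1.** *Consider model (1) with Lipschitz $\varphi$ and $\delta,\sigma>0$. For every barrier $\bar Q$ and every $\varepsilon>0$ there is $c>0$ such that the following holds for large $N$. For every $c$-bounded learner, with probability at least $1-e^{-cN}$,*

$$
O^\mu\preceq\bar Q(\mu/N)+\varepsilon I\quad\text{and}\quad\epsilon_g^\mu\ge\epsilon_*\big(\bar Q(\mu/N)\big)-\varepsilon\qquad\text{for all }\mu\le e^{cN}. \tag{13}
$$

*The constant $c$ depends on $Q_0$ only through $\kappa$.*

*Proof.* Condition on the seed, and take $\mathcal K=\{Q:0\preceq Q\preceq\sup_\alpha\|\bar Q(\alpha)\|\,I\}$. We choose the constants in the following order: a small $d_*\le\min\{\kappa,1/40\}$, then $\beta=\delta d_*/100$, then $b$ from Lemma 5, then $h$, and finally $c\le h^5$. Put $\bar Q_\ell=\bar Q(\ell h)$ and

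$$
\Theta_\ell(Q)=b\,\min\big\{d_*,\ \max\{0,\lambda_{\min}(\bar Q_\ell-Q)\}\big\}.
$$

These functions are $b$-Lipschitz.

*The backward step.* We claim that if all $A_m$ are $\Theta_{\ell+1}$-small, then $A^*$ is $\Theta_\ell$-small. Only matrices $Q\in\mathcal Q$ with $d:=\Theta_\ell(Q)/b>0$ need to be considered. They satisfy $Q+dI\preceq\bar Q_\ell$, and so lie in $\mathcal K$.

Set $\mathcal G(Q)=a^2(Q+h\Sigma F\Sigma)=Q+h\mathcal F(Q)+O(h^2)$. Up to $O(h^2)$, this equals $a^2[I-(\Sigma^{-1}+hF)^{-1}]$, which is nondecreasing in $Q$ by Lemma 1. The Lipschitz property of $\mathcal F$ and the barrier inequality give

$$
\begin{aligned}
\mathcal G(Q)&\preceq\mathcal G(Q+dI)-(d-Chd-Ch^2)I\\
&\preceq\bar Q_{\ell+1}-(d+\kappa h-Chd-C'h^2)I,
\end{aligned}
$$

where $C'$ also depends on $\bar Q$. If $(C+\delta)d_*\le\kappa/2$ and $h$ is small, the last bracket is at least $d+\delta d_*h$. Consequently

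$$
\Theta_{\ell+1}^-(Q+h\Sigma F\Sigma)\ge b(1+\delta h)\min\{d_*,d+\delta d_*h\}\ge\Theta_\ell(Q)+100b\beta h .
$$

This gain exceeds the loss $72b\beta h+o(h)$ in (9), which proves the claim. In particular, no error accumulates from block to block.

*The terminal sets.* Fix a time $\mu$ and put $\ell_*=\lceil\mu/n\rceil$. Let the learner keep its state unchanged from time $\mu$ to time $\ell_*n$. Let $A_{\ell_*,m}$ consist of the $B\in\mathbb S$ for which the time-$\mu$ output of state $m$ violates one of the inequalities in (13), with $\bar Q_{\ell_*}$ and $\varepsilon/2$ in place of $\bar Q(\mu/N)$ and $\varepsilon$.

Suppose that $Q_w\preceq\bar Q_{\ell_*}$ and $B=w+U\Sigma^{1/2}\sim\gamma_w$. For the fixed output subspace $H$, we have $w^\top P_Hw/N\preceq Q_w$, and $|P_HU|^2$ is chi-squared with at most $cKN$ degrees of freedom. For the fixed predictor, $\sqrt{2\epsilon_g}$ is an $L/\sqrt N$-Lipschitz function of $B$, unless it is identically infinite. Conditioning on the test input shows that $\mathbb E\epsilon_g\ge\epsilon_*(Q_w)-o(1)$ as $N\to\infty$.

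The chi-squared tail bound and Gaussian concentration now give $\gamma_w(A_{\ell_*,m})\le e^{-c_1N}$ for small $c$. Here $c_1>0$ depends only on $\varepsilon$ and the model. We require $d_*\le c_1$, so the terminal sets are $\Theta_{\ell_*}$-small.

*Conclusion.* Define $A_{\ell,m}$ backwards by (8), from the sets $A_{\ell+1,m'}$ and the learner's map on the block that starts at time $\ell n$ in state $m$. Each $A_{\ell,m}$ is $\Theta_\ell$-small. Since $\Theta_0(Q_0)=bd_*$,

$$
\mathbb P(B^0\in A_{0,M^0})\le e^{-bd_*N}+\mathbb P\big(B^0\notin\mathbb B_\eta(w^0)\big).
$$

The last term is exponentially small. So is $\mathbb P(B^\nu\notin\mathbb S)$, uniformly in $\nu$, because $B^\nu\sim\gamma_{e^{-\delta\nu/N}w^0}$. Applying Lemma 6 to each block gives

$$
\mathbb P\big(B^{\ell_*n}\notin\mathbb S\setminus A_{\ell_*,M^\mu}\big)\le(\ell_*+1)e^{-c_2N},
$$

with $c_2\in(0,1)$ independent of $\mu$.

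Finally, $|B^\mu-B^{\ell_*n}|\le C\sqrt{hN}$ except with probability $e^{-N}$. This displacement changes $O$ and $\sqrt{\epsilon_g}$ by $O(\sqrt h)$. For small $h$, the inequalities (13) therefore fail at time $\mu$ with probability at most $(\mu+2)e^{-c_2N}$. Sum over $\mu\le e^{cN}$, with $c\le c_2/4$. ∎

### 3.2 The critical drift of the SCM

For $Q=qP_++rP_\perp$, permutation symmetry gives

$$
F(Q)=f_+(q,r)P_++f_\perp(q,r)P_\perp .
$$

Both functions are nondecreasing in each argument. In the unspecialized reference model $Q=qP_+$, define

$$
f(q)=f_+(q,0),\qquad T=\frac{|P_\perp z|^2}{K-1}-1,\qquad \lambda(q)=\mathbb E\big[\mathbb E[T\mid y,v]^2\big].
$$

The critical drift is

$$
\boxed{\ \delta_c=\frac12\,\inf_{0<q<1}\,\max\Big\{\lambda(q),\ \frac{(1-q)^2f(q)}{q}\Big\}\ } \tag{14}
$$

**Theorem 2.** *Consider an SCM as defined in Sec. 2.1, with $\sigma>0$.*

*(a) If $\delta>\delta_c$, then for every $\varepsilon>0$ there is $c>0$ with the following property. For $Q_0\preceq cI$, large $N$ and every $c$-bounded learner, with probability at least $1-e^{-cN}$,*

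$$
S^\mu\le\varepsilon\quad\text{and}\quad\epsilon_g^\mu\ge(1-1/K)\,\epsilon_{\rm lin}-\varepsilon\qquad\text{for all }\mu\le e^{cN}.
$$

*(b) If $\delta<\delta_c$, then there is $s>0$ for which the following hold with probability tending to one, using $O(N\log N)$ bits and $\dim H^\mu\le K$.*

- *For $Q_0=q_0I$ with any fixed $q_0\in(0,1)$, rule (5) has $S^{\lfloor\alpha N\rfloor}\ge s$ for each sufficiently large fixed $\alpha$.*
- *For $Q_0=0$ and any $\theta>0$, rule (5) with random restarts reaches $S^\mu\ge s$ at some time $\mu\le e^{\theta N}$.*

*(c) We have $\delta_c>0$ and*

$$
\frac{\hat g_2^2}{K(L^2+\sigma^2)}\le\delta_c\le\frac1{K-1}.\qquad\text{If }\hat g_2=0,\text{ then }\ \delta_c\le\frac{2L^2}{\sigma^2(K-1)^2}.
$$

*Proof.* We first show that

$$
f_\perp(q,r)=\lambda(q)\,r+o(r)\qquad(r\downarrow0). \tag{15}
$$

By symmetry, $P_\perp\rho_Q(y,v)=0$ when $P_\perp v=0$. Moreover,

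$$
\nabla_v\rho_Q=\Sigma^{-1/2}\big(\operatorname{Cov}(u\mid y,v)-I\big)\Sigma^{-1/2}.
$$

At $r=0$ and $P_\perp v=0$, the $P_\perp$ block of this matrix is $\mathbb E[T|y,v]\,P_\perp$, again by symmetry. Write $P_\perp v=\sqrt r\,Z$, with $Z$ standard Gaussian in the range of $P_\perp$. By Lemma 1 and dominated convergence, $P_\perp\rho_Q/\sqrt r\to\mathbb E[T|y,v]\,Z$ in $L^2$. In the limit, $Z$ is independent of $(y,v)$. This proves (15). The function $\lambda$ is continuous by Lemma 1 and nondecreasing by (15).

*(a)* Choose $q$ for which both entries of the maximum in (14) are below $2\delta$. By continuity and (15), $\bar Q=qP_++rP_\perp$ satisfies $\mathcal F(\bar Q)\prec0$ for every small $r>0$. It is thus a constant barrier for all sufficiently small $Q_0$.

We have $\operatorname{tr}(P_\perp\bar Q)=(K-1)r$. With $z_+=e_+\cdot z$, as $r\to0$,

$$
\epsilon_*(\bar Q)\to\epsilon_*(qP_+)\ge\tfrac12\mathbb E\operatorname{Var}(\varphi\mid z_+)=\tfrac12\sum_{j\ge2}\hat g_j^2(1-K^{1-j})\ge(1-1/K)\,\epsilon_{\rm lin}.
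$$

Choose $r$ small and apply Theorem 1 with tolerance $\varepsilon/(2K)$.

*(b)* We have $f(0)>0$, since $\mathbb E[yz_+]=\hat g_1\ne0$. As $f$ is bounded, $(1-q)^2f(q)-2\delta q$ has a smallest zero $q_1\in(0,1)$. By (14), $\lambda(q_1)>2\delta$. Choose $q_2<q_1$ with $\lambda(q_2)>2\delta$, and then $r_0>0$ such that

$$
(1-r)^2f_\perp(q_2,r)>2\delta r\qquad\text{for }0<r\le r_0 .
$$

The solution of (4) from $q_0I$ has the form $q(\alpha)P_++r(\alpha)P_\perp$, with $r(\alpha)\ge q_0e^{-2\delta\alpha}>0$. By monotonicity of $f_+$, it eventually enters and stays in $q\ge q_2$. By monotonicity of $f_\perp$, it then enters and stays in $r\ge r_0$. Let $H^\mu$ be the column span of $w^\mu$. Lemma 2 gives $O=R^\top Q_w^{-1}R\to Q(\alpha)$, so $s=r_0/2$ works.

For $Q_0=0$, fix $q_0<\min\{1/2,\theta/(2K)\}$ and a corresponding $\alpha$. Restart every $\lfloor\alpha N\rfloor$ steps from $w=\sqrt{q_0}\,G$, with a fresh standard Gaussian $G$. Suppose that the current teacher has $B^\top B/N=I+o(1)$. If $G$ were replaced by $\sqrt{q_0}B+\sqrt{1-q_0}\,G$, the initial conditions of Lemma 2 would hold with high probability. This change of law has relative entropy $-\frac{KN}2\log(1-q_0)+o(N)$. Hence the attempt succeeds with conditional probability at least $e^{-Kq_0N}$.

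By Markov's inequality, with high probability the teacher meets the stated condition in at least half of the attempts before time $e^{\theta N}$. One of these attempts therefore succeeds with probability tending to one.

*(c)* For $j\ge2$, the Hermite generating function gives $\mathbb E[T\,\mathrm{He}_{j-2}(z_+)\mid z_k]=K^{-j/2}\mathrm{He}_j(z_k)$. Hence, for $q>0$,

$$
\mathbb E\big[T\,y\,\mathrm{He}_{j-2}(e_+\!\cdot v/\sqrt q)\big]=q^{(j-2)/2}K^{(1-j)/2}\sqrt{j!}\,\hat g_j .
$$

Since $g$ is not affine, $\lambda(q)>0$. Together with $f(0)>0$, this implies $\delta_c>0$. For $j=2$, Cauchy–Schwarz and $\operatorname{Var}y\le L^2+\sigma^2$ give $\lambda\ge2\hat g_2^2/(K(L^2+\sigma^2))$, which proves the lower bound.

Letting $q\to1$ in (14) gives $2\delta_c\le\sup\lambda\le\mathbb ET^2=2/(K-1)$. Finally, integration by parts in $P_\perp z$ gives

$$
\mathbb E[T\mid y,v]=\frac{\mathbb E[\zeta\,P_\perp z\cdot\nabla\varphi\mid y,v]}{(K-1)\sigma},
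$$

where

$$
P_\perp z\cdot\nabla\varphi=K^{-1/2}\sum_kz_kg'(z_k)-z_+\,e_+\!\cdot\nabla\varphi .
$$

If $\hat g_2=0$, the independent terms $z_kg'(z_k)$ are centered. Both parts of the last expression then have $L^2$ norm at most $L$, so $\lambda\le4L^2/(\sigma^2(K-1)^2)$. ∎

### 3.3 Quadratic memory and hysteresis

Theorem 2(a) leaves open the possibility that the teacher simply moves too fast to be followed. For wide networks with odd activation, this is not the reason for the plateau.

**Theorem 3.** *Consider an SCM with odd $g$ and $\sigma>0$. For every $\varepsilon>0$ there is $c_0>0$, independent of $K$, such that the following hold for $0<\delta\le c_0/K$. Each holds for large $N$ with probability at least $1-e^{-cN}$, where $c>0$ and the constants in $O(\cdot)$ may depend on $K$.*

*(a) For $Q_0=0$, a learner with $O(N^2)$ bits has $\epsilon_g^\mu\le\varepsilon$ at all times from $O(N)$ to $e^{cN}$.*

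*(b) For $Q_0\succeq(1-c_0)I$, a learner with $O(N\log N)$ bits has $\epsilon_g^\mu\le\varepsilon$ for all $\mu\le e^{cN}$.*

*Proof.* In this proof, constants $C$ depend only on $g$ and $\sigma$, and $t>0$ is small in terms of $\varepsilon$, $g$ and $\sigma$. Let $\tilde B^\mu$ be the orthonormal frame nearest to $B^\mu/\sqrt N$. For any fixed $\iota>0$, which may depend on $K$, we have $|B^\mu/\sqrt N-\tilde B^\mu|\le\iota$ for an exponentially long time, except with exponentially small probability. Replacing the teacher by its frame changes the target by at most $L\iota$ in $L^2$.

For a unit vector $x_0$ and an orthonormal frame $x=(x_1,\dots,x_K)$, consider the predictor

$$
\hat y(\xi)=\hat g_1\,x_0\cdot\xi+K^{-1/2}\sum_{k=1}^K\big(g(x_k\cdot\xi)-\hat g_1\,x_k\cdot\xi\big).
$$

With $R=x^\top\tilde B$, its error against $\varphi(\tilde B^\top\xi)$ is

$$
\begin{aligned}
&\hat g_1^2(1-x_0\cdot\tilde Be_+)+\sum_{j\ge3}\hat g_j^2\Big(1-\frac1K\sum_{k,l}R_{kl}^j\Big)\\
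&\qquad\le L^2\max\big\{|x_0-\tilde Be_+|^2,\ |x-\tilde B|^2/K\big\}.
\end{aligned} \tag{16}
$$

Here we used $1-R_{kk}^j\le j(1-R_{kk})$, $\sum_{l\ne k}|R_{kl}|^j\le2(1-R_{kk})$ and $\sum_jj\hat g_j^2\le L^2$. For $x_0=xe_+$, the predictor is $\varphi(x^\top\xi)$, and (16) is at most $L^2\|x-\tilde B\|^2$.

*(a)* The orthonormal frames have a $t$-net in operator norm of size at most $(3/t)^{KN}$. The learner stores the last $n=\alpha N$ examples and selects the frame $x$ in the net for which $\varphi(x^\top\xi)$ has the least empirical squared error.

Given the teacher path, the losses are independent. They are sub-exponential with constant $C$, because $\varphi$ is odd and $L$-Lipschitz. Take $\alpha=C_tK$, with $C_t$ a large integer independent of $K$. By Bernstein's inequality, all empirical errors are within $t$ of their means, except with probability $e^{-N}$.

The matrix $(B^\mu-B^\nu)^\top(B^\mu-B^\nu)/N$ concentrates at $2(1-e^{-\delta|\mu-\nu|/N})I$. If $c_0\le t^2/C_t$, all frames in a window are thus within $2t$ of each other in operator norm, except with exponentially small probability. By (16), their target functions are within $Ct$ in $L^2$, and some element of the net is equally close. The selected predictor therefore has $\epsilon_g\le Ct$. A union bound covers $e^{cN}$ windows.

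To count bits, round the inputs to multiples of $t/\sqrt K$ and the labels to multiples of $t$. The input rounding errors are independent, centered and bounded. Their matrix has norm at most $Ct\sqrt{n/K}$, except with probability $e^{-N}$. Every vector of predictions thus changes by at most $Ct\sqrt n$, and the conclusion is unchanged. An example with $|\xi|^2\le2N$ and $|y|\le N$ takes $O(N)$ bits, and other examples are exponentially rare.

*(b)* Fix $j\ge3$ with $\hat g_j\ne0$. The learner keeps unit vectors $x_1,\dots,x_K$, which start along the columns of $w^0$. With $v_k=x_k\cdot\xi$, it updates

$$
x_k\leftarrow x_k+\frac{\eta_0}{N\sqrt K}\big[\hat g_j\,y\,\mathrm{He}_{j-1}(v_k)\big]_J\,(\xi-v_kx_k)
$$

and normalizes. A further unit vector $x_0$ starts along $w^0e_+$ and follows the same rule with $j=1$. All entries are stored to precision $N^{-3}$.

Fix $k\ge1$ and put $R_l=x_k\cdot B_l/\sqrt N$, where $B_l$ is the $l$th column of the teacher. For an orthonormal teacher, Gaussian integration by parts gives

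$$
\mathbb E\big[y\,\mathrm{He}_{j-1}(v_k)(z_k-v_kR_k)\big]=\frac{\sqrt{j!}\,\hat g_j}{\sqrt K}\Big(R_k^{j-1}-R_k\sum_lR_l^j\Big).
$$

In the strip $t\le1-R_k\le2t$, the bracket is at least

$$
R_k^{j-1}(1-R_k^2)-(1-R_k^2)^{3/2}\ge t/2 .
$$

Also $\mathbb E[y^2\mathrm{He}_{j-1}(v_k)^2]\le C$. We now add the effects of normalization and teacher drift. Within the strip, $N$ times the conditional mean increment of $R_k$ is at least

$$
\frac{\eta_0t/C-C\eta_0^2}{K}-\delta-\iota',
$$

where $\iota'$ is as small as we wish for large $J$, small $\iota$ and large $N$. For $\eta_0=t/(2C^2)$ and $c_0\le t^2/(8C^3)$, this is at least a positive constant. The same bound holds for $R_+=x_0\cdot Be_+/\sqrt N$, for which the Gaussian average above equals $\hat g_1(1-R_+^2)$.

Because of the clipping, $N$ times each increment is conditionally sub-exponential, uniformly in $N$. For small $\theta>0$, the process $e^{-\theta NR_k}$ is therefore a supermartingale within the strip, as in Hajek's drift argument [25]. A downward passage through half of the strip, starting at a given time, has probability at most $e^{-\theta tN/2}$. A single jump larger than $t/2$ is also exponentially unlikely.

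For $c_0\le t/2$, all overlaps start above $1-t$, except with exponentially small probability. By a union bound they stay above $1-2t$ for $e^{cN}$ steps. The learner predicts with $x_0$ and the orthonormal frame nearest to $(x_1,\dots,x_K)$. This projection at most doubles the distance to $\tilde B$, so (16) gives $\epsilon_g\le Ct$. ∎

### 3.4 Discussion: Erf-SCM vs. ReLU-SCM

Take the Erf-SCM and $\varepsilon<\epsilon_{\rm lin}/4$. By Theorem 2(c), the interval $\delta_c<\delta\le c_0/K$ is nonempty for large $K$, and the ratio of its endpoints grows at least linearly in $K$. Throughout this interval, the theorems give the following picture.

| Memory | Prior knowledge | Generalization error |
|---|---|---|
| $cN^2$ bits, any learner | none | at least $(1-1/K)\epsilon_{\rm lin}-\varepsilon$ for $e^{cN}$ examples |
| $O(N^2)$ bits | none | at most $\varepsilon$ after $O(N)$ examples |
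| $O(N\log N)$ bits | good initial estimate | at most $\varepsilon$ for $e^{cN}$ examples |

The first two rows give the exponential separation. The first and third give a hysteresis that no choice of bounded learner removes. They also explain the form of our proof. One cannot reduce the long-time problem to a finite window by revealing an earlier teacher, since the learner could then keep tracking it.

Straat et al. [1] observed that ReLU and sigmoidal networks respond differently to drift under gradient descent. Theorem 2(c) shows that, for wide teachers, a difference persists for the best bounded learners. The second Hermite coefficient of ReLU gives $\delta_c=\Theta(1/K)$, whereas the Erf-SCM has $\delta_c=O(1/K^2)$.

Theorem 2 also limits what other training schemes can achieve. Oversized students, momentum, replay buffers and other forms of forgetting cannot raise the critical drift above (14), provided that their total state has $o(N^2)$ bits. Weight decay at rate $\delta$, combined with the modulation (2), already attains it.

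## 4 Summary and Outlook

**Bounded memory under drift.** In the noisy Gaussian model (1), strict supersolutions of the order parameter equation confine all learners with subquadratic memory for exponentially long times. For committee machines, this determines the critical drift (14). For wide sigmoidal networks, there is a range of drifts in which a concept is cheap to keep, while acquiring it takes quadratic memory or exponential time.

**Outlook.** Several questions remain open.

- The proof uses label noise, so it does not cover the noiseless setting of [1]. The boundary case $\delta=\delta_c$ is also not covered.
- Below $\delta_c$ and without prior knowledge, we proved only a subexponential learning time. We expect that $O(N\log N)$ examples suffice.
- The learner of Theorem 3(a) searches an exponentially large net. We do not know how much of its range can be reached in polynomial time.
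- The exact exponential rate of the escape time from the plateau is unknown.

## References

1. M. Straat, F. Abadi, Z. Kan, C. Göpfert, B. Hammer, M. Biehl: Supervised learning in the presence of concept drift: a modelling framework. arXiv:2005.10531 (2020)
2. M. Biehl, H. Schwarze: On-line learning of a time-dependent rule. Europhys. Lett. 20, 733 (1992)
3. O. Kinouchi, N. Caticha: Lower bounds on generalization errors for drifting rules. J. Phys. A 26, 6161 (1993)
4. R. Vicente, O. Kinouchi, N. Caticha: Statistical mechanics of online learning of drifting concepts: a variational approach. Mach. Learn. 32, 179 (1998)
5. D. Saad, S. Solla: On-line learning in soft committee machines. Phys. Rev. E 52, 4225 (1995)
6. R. Vicente, N. Caticha: Functional optimization of online algorithms in multilayer neural networks. J. Phys. A 30, L599 (1997)
7. M. Opper: A Bayesian approach to on-line learning. In: On-line Learning in Neural Networks. Cambridge University Press (1998)
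8. R. Raz: Fast learning requires good memory: a time-space lower bound for parity learning. FOCS (2016)
9. S. Garg, R. Raz, A. Tal: Extractor-based time-space lower bounds for learning. STOC (2018)
10. V. Sharan, A. Sidford, G. Valiant: Memory-sample tradeoffs for linear regression with small error. STOC (2019)
11. OpenAI: Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint, github.com/openai/math (2026)
12. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591
13. X. Chen, C. Papadimitriou, B. Peng: Memory bounds for continual learning. arXiv:2204.10830 (2022)
14. M. Ma, G. Cao, J. Diakonikolas, I. Diakonikolas: Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149 (2026)
15. G. Ben Arous, R. Gheissari, A. Jagannath: Online stochastic gradient descent on non-convex losses from high-dimensional inference. J. Mach. Learn. Res. 22 (2021)
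16. B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová: The committee machine: computational to statistical gaps in learning a two-layers neural network. arXiv:1806.05451 (2018)
17. E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, F. Krzakala: Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480 (2024)
18. S. Zhou, J. Barbier, S. Goldt: Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779 (2026)
19. E. Bolthausen: An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun. Math. Phys. 325, 333 (2014)
20. E. Nelson: The free Markoff field. J. Funct. Anal. 12, 211 (1973)
21. A. Montanari: Estimating random variables from random sparse observations. Eur. Trans. Telecommun. 19, 385 (2008)
22. E. Subag: Free energy landscapes in spherical spin glasses. arXiv:1804.10576 (2018)
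23. R. Vershynin: High-Dimensional Probability. Cambridge University Press (2018)
24. G. Reents, R. Urbanczik: Self-averaging and on-line learning. Phys. Rev. Lett. 80, 5445 (1998)
25. B. Hajek: Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab. 14, 502 (1982)
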